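# Short Proofs of Two Sufficient Conditions for Input-Power-to-State Stability of Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input-power-to-state stability (IPSS) bounds the state through the largest average power of the input over windows of fixed length. Haimovich, Liu, Russo and Mancilla-Aguilar proved that, for time-varying Carathéodory systems, (a) a dissipation-form ISS-Lyapunov function implies IPSS, and (b) an input-to-state stable (ISS) system has such a function if its dynamics is Lipschitz in state and input on bounded sets, uniformly in time. This paper gives short, self-contained proofs of both theorems. Statement (a) is read from one integral inequality. For (b), the Lyapunov function is a single supremum over the solutions of the original system. No stability margin, auxiliary system or series of Lyapunov functions is needed, and measurability in time suffices.

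## 1 Introduction

Input-to-state stability (ISS) [14] measures the effect of an input by its amplitude, and integral ISS [1, 15] measures it by its energy. Neither is informative for a persistent train of ever taller and narrower pulses. Such a signal may still have a bounded moving average, which has motivated state bounds in terms of these averages [4, 5]. Haimovich, Liu, Russo and Mancilla-Aguilar [7] call the resulting property input-power-to-state stability (IPSS). Their two main theorems show that a dissipation-form ISS-Lyapunov function implies IPSS, and that ISS yields such a function under a Lipschitz condition that is uniform in time. The uniformity cannot simply be omitted [3], [8, Proposition 2.9].

In [7], the first theorem is proved by rescaling the Lyapunov function so that it decays exponentially, following [9, 13]. The second follows the route of Sontag and Wang [16]. A small-gain argument provides a stability margin, and with it an auxiliary system that is robustly asymptotically stable. A converse theorem for that system is then proved as in [10, 12], using Sontag's $\mathcal{KL}$ lemma [15], a Lipschitz minorant and a weighted series of truncated Lyapunov functions. Bachmann and Mironchenko [2] recently gave a converse ISS theorem, in implication form and in infinite dimensions, that replaces the auxiliary system by a class of trajectory-dominated inputs. It retains the margin, the $\mathcal{KL}$ lemma and the series. Grüne [6] constructs Lyapunov functions directly from a trajectory bound, but that bound is a variant of ISS with fading memory.

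In this paper, both theorems of [7] are proved without these devices. For the first, the dissipation inequality is integrated as it stands. For the second, the Lyapunov function is

$$
V(t,\xi)=\sup_{u,\ s\ge0} e^{s}\,G\Big(\min\big\{|x(t+s)|,\ 2|x(t+s)|-3\eta(\|u\|_\infty)\big\}\Big),
$$

where $x$ is the solution from $(t,\xi)$ with bounded input $u$, $\eta$ is the ISS gain, and $G$ is an explicit scalar function. The minimum takes the place of the stability margin. Its second entry cancels the input term of the ISS bound. Its first entry ensures that inputs which are small relative to the final state incur no penalty, so that dynamic programming applies.

Several ingredients are classical. Exponentially weighted suprema appear in Yoshizawa's work [18], and suprema penalized by an integral input cost appear in [1, 17]. Flattening $G$ near zero to offset the growth in Gronwall's inequality is Massera's idea [11]. The Gronwall estimate and the final passage to dissipation form are as in [7], and are proved here again. We are not aware of an earlier use of the above minimum. The proofs rely only on basic facts about Carathéodory equations, Gronwall's inequality and Lebesgue's differentiation theorem.

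## 2 Preliminaries

### 2.1 Notation

The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. The Euclidean norm is $|\cdot|$, and $\mathbb B^n_R$ is the closed ball of radius $R$ about $0\in\mathbb R^n$. An input is a measurable, locally essentially bounded function $u:\mathbb R_{\ge0}\to\mathbb R^m$, and $\|u\|_\infty$ is its essential supremum norm. The inputs with $\|u\|_\infty<\infty$ form the set $\mathcal U_b$. A vector $\mu\in\mathbb R^m$ is identified with a constant input.

If $c:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is nondecreasing, then $r\mapsto rc(r)$ has a majorant of class $\mathcal K_\infty$, because

$$
rc(r)\le\int_0^{2r}\big(1+c(\tau)\big)\,d\tau. \tag{1}
$$

### 2.2 The system

We study

$$
\dot x=f(t,x,u),\qquad f:\mathbb R_{\ge0}\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n, \tag{2}
$$

under the standing hypotheses of [7].

**Assumption 1.** The function $f$ is Lebesgue measurable in $t$, continuous in $(x,u)$ and bounded on bounded sets, and $f(t,0,0)=0$ for all $t\ge0$.

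Solutions then exist locally but need not be unique. A maximal solution can end at a finite time only by becoming unbounded. The system is forward complete if no maximal solution ends at a finite time.

### 2.3 Stability properties

For $\rho\in\mathcal K_\infty$ and $T>0$, the maximum average power of an input is

$$
\|u\|_{\rho,T}:=\frac1T\sup_{t\ge0}\int_{\max\{t-T,0\}}^t\rho(|u(\tau)|)\,d\tau .
$$

**Definition 1.** A forward complete system (2) is *ISS* if, for some $\beta\in\mathcal{KL}$ and $\eta\in\mathcal K_\infty$,

$$
|x(t)|\le\beta(|x(t_0)|,t-t_0)+\eta(\|u\|_\infty). \tag{3}
$$

It is *IPSS* if, for some $\beta\in\mathcal{KL}$, $\gamma,\rho\in\mathcal K_\infty$ and $T>0$,

$$
|x(t)|\le\beta(|x(t_0)|,t-t_0)+\gamma(\|u\|_{\rho,T}). \tag{4}
$$

Each bound is required for all $t\ge t_0\ge0$, all inputs $u$ and all corresponding solutions starting at time $t_0$.

### 2.4 Lyapunov functions

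For a locally Lipschitz $V:\mathbb R_{\ge0}\times\mathbb R^n\to\mathbb R$, let

$$
D_f^+V(t,\xi,\mu):=\limsup_{h\to0^+}\frac{V(t+h,\xi+hf(t,\xi,\mu))-V(t,\xi)}{h}.
$$

By Lipschitz continuity, adding an $o(h)$ term to $\xi+hf(t,\xi,\mu)$ does not change this value.

**Definition 2.** A locally Lipschitz $V$ is a *dissipation-form ISS-Lyapunov function* for (2) if there are $\alpha_1,\alpha_2,\alpha,\chi\in\mathcal K_\infty$ and a null set $\mathcal T\subset\mathbb R_{\ge0}$ such that, for all $\xi$ and $\mu$,

$$
\alpha_1(|\xi|)\le V(t,\xi)\le\alpha_2(|\xi|)\qquad\text{for }t\ge0, \tag{5}
$$

$$
D_f^+V(t,\xi,\mu)\le-\alpha(|\xi|)+\chi(|\mu|)\qquad\text{for }t\notin\mathcal T. \tag{6}
$$

## 3 IPSS from a Lyapunov function

The following is the theorem of [7, Section 3], with the added information that power can be measured by the function $\chi$ of (6) itself.

**Theorem 1.** *Under Assumption 1, if (2) has a dissipation-form ISS-Lyapunov function, then it is IPSS. One may take $\rho=\chi$ and any $T>0$ in (4).*

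**Proof.** Let $x$ be a maximal solution from $(t_0,\xi)$ with input $u$. Put $v(t):=V(t,x(t))$ and $\sigma:=\alpha\circ\alpha_2^{-1}$. The function $v$ is locally absolutely continuous, and $x(t+h)=x(t)+hf(t,x(t),u(t))+o(h)$ for almost every $t$. Hence (5) and (6) give

$$
\dot v\le-\sigma(v)+\chi(|u|)\quad\text{almost everywhere}.
$$

In particular $v$, and therefore $x$, is bounded on bounded intervals. The system is thus forward complete.

Let $q:=\|u\|_{\chi,T}$, which we may assume finite. Covering $[s,t]$ by intervals of length $T$ shows that $\int_s^t\chi(|u|)\le(t-s+T)q$. Fix $t\ge t_0$ and put $w:=v(t)-Tq$. Integration yields

$$
w+\int_s^t\big[\sigma(v(\tau))-q\big]\,d\tau\le v(s)\qquad\text{for all }s\in[t_0,t]. \tag{7}
$$

Suppose that $w>c:=\sigma^{-1}(2q)$. Then $v>c$ on $[t_0,t]$. Otherwise, at the last $s\in[t_0,t]$ with $v(s)\le c$, the integral in (7) would be nonnegative and we would get $w\le c$. The integrand in (7) is therefore at least $\sigma(v)/2\ge0$, so (7) shows that $v\ge w$ on $[t_0,t]$. Taking $s=t_0$ now gives

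$$
w+\tfrac12(t-t_0)\,\sigma(w)\le v(t_0).
$$

Let $b(\cdot,\tau)$ be the inverse of the $\mathcal K_\infty$ function $r\mapsto r+\tau\sigma(r)/2$. It decreases with $\tau$ and satisfies $b(r,\tau)\le\sigma^{-1}(2r/\tau)$ for $\tau>0$, so $b\in\mathcal{KL}$. We have shown that $w\le c$ or $w\le b(v(t_0),t-t_0)$. In both cases

$$
\alpha_1(|x(t)|)\le b(\alpha_2(|\xi|),t-t_0)+\sigma^{-1}(2q)+Tq .
$$

Thus (4) holds with $\beta(r,\tau)=\alpha_1^{-1}\big(2b(\alpha_2(r),\tau)\big)$ and $\gamma(q)=\alpha_1^{-1}\big(2\sigma^{-1}(2q)+2Tq\big)$. ∎

## 4 When ISS implies IPSS

### 4.1 A Lyapunov function from the ISS bound

**Assumption 2.** Assumption 1 holds, and there is a nondecreasing $L_f:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ such that

$$
|f(t,\xi_1,\mu_1)-f(t,\xi_2,\mu_2)|\le L_f(R)\big(|\xi_1-\xi_2|+|\mu_1-\mu_2|\big)
$$

for all $t,R\ge0$, $\xi_1,\xi_2\in\mathbb B_R^n$ and $\mu_1,\mu_2\in\mathbb B_R^m$.

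Under this assumption, $|f|\le2RL_f(R)$ on $\mathbb R_{\ge0}\times\mathbb B_R^n\times\mathbb B_R^m$. The solution from $(t,\xi)$ with input $u$ is unique, and is denoted by $x(\cdot,t,\xi,u)$. Moreover, there is a null set $\mathcal T$ such that

$$
\lim_{h\to0^+}\frac1h\int_t^{t+h}f(\tau,\xi,\mu)\,d\tau=f(t,\xi,\mu)\qquad\text{for all }t\notin\mathcal T\text{ and all }\xi,\mu. \tag{8}
$$

Indeed, Lebesgue's differentiation theorem gives one null set for all rational $(\xi,\mu)$, and the Lipschitz bound extends (8) to all $(\xi,\mu)$.

In [7] it is assumed in addition that $f$ is continuous once a null set of times is removed. In that case the removed set can serve as $\mathcal T$. The next result therefore contains the main theorem of [7, Section 4.2].

**Theorem 2.** *Under Assumption 2, if (2) is ISS, then it has a dissipation-form ISS-Lyapunov function $V$ and is IPSS. Moreover, $V$ is Lipschitz on $\mathbb R_{\ge0}\times\mathbb B_R^n$ for every $R$, and for some $\chi\in\mathcal K_\infty$,*

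$$
D_f^+V(t,\xi,\mu)\le-V(t,\xi)+\chi(|\mu|)\qquad\text{for all }t\notin\mathcal T\text{ and all }\xi,\mu. \tag{9}
$$

The proof uses one lemma on scalar functions, which is proved in Section 4.2. Item (a) says that $G$ is very flat at zero, and item (b) that it is very steep at infinity.

**Lemma 1.** *Let $\beta\in\mathcal{KL}$. There are $G\in\mathcal K_\infty$, extended by zero to negative arguments, and a nondecreasing $\theta:\mathbb R_{\ge0}\to\mathbb R_{>0}$ with the following properties.*

*(a) For all $R,\lambda>0$ there is $C>0$ such that*
$$
G(p)-G(p')\le Ce^{-\lambda s}|p-p'|\qquad\text{whenever }s\ge0,\ \ p\le2\beta(R,s),\ \ p'\in\mathbb R .
$$

*(b) If $a,s\ge0$, $r\ge\theta(a)$ and $p\le\min\{a,2\beta(2r,s)\}$, then $e^sG(p)\le G(r)/2$.*

**Proof of Theorem 2.** Take $\beta,\eta$ from (3) and $G,\theta$ from Lemma 1. Define

$$
P(z,u):=\min\big\{|z|,\ 2|z|-3\eta(\|u\|_\infty)\big\},
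$$

$$
V(t,\xi):=\sup_{u\in\mathcal U_b,\ s\ge0}e^s\,G\big(P(x(t+s,t,\xi,u),u)\big). \tag{10}
$$

By (3),

$$
P(x(t+s,t,\xi,u),u)\le2\beta(|\xi|,s)-\eta(\|u\|_\infty). \tag{11}
$$

Hence $V(t,0)=0$. The choice $s=0$, $u=0$ gives $V(t,\xi)\ge G(|\xi|)$.

*Step 1: Lipschitz continuity.* Let $R>0$, $t_1,t_2\ge0$ and $\xi_1,\xi_2\in\mathbb B_R^n$, and put $\delta:=|t_1-t_2|+|\xi_1-\xi_2|$. Given $s\ge0$ and $u\in\mathcal U_b$, write

$$
x_i:=x(\cdot,t_i,\xi_i,u),\qquad p_i:=P(x_i(t_i+s),u),\qquad i=1,2 .
$$

Suppose that $p_1>0$. Then $\eta(\|u\|_\infty)\le2\beta(R,0)$ by (11), and so $|x_i|\le3\beta(R,0)$ by (3). For states and input values within these bounds, $f$ has a bound $M\ge1$ and a Lipschitz constant $L$ in the state that depend only on $R$.

At time $\bar t:=\max\{t_1,t_2\}$ the two solutions are within $M\delta$ of each other. By Gronwall's inequality they are within $Me^{Ls}\delta$ at time $\bar t+s$. The one that started earlier moves by at most $M\delta$ between $\min\{t_1,t_2\}+s$ and $\bar t+s$. Since $P(\cdot,u)$ is $2$-Lipschitz,

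$$
|p_1-p_2|\le2\,|x_1(t_1+s)-x_2(t_2+s)|\le4Me^{Ls}\delta .
$$

By (11), $p_1\le2\beta(R,s)$, so Lemma 1(a) with $\lambda=L+1$ gives

$$
e^sG(p_1)\le e^sG(p_2)+4MC\delta .
$$

This also holds if $p_1\le0$, since the left side is then zero. Taking suprema yields $V(t_1,\xi_1)\le V(t_2,\xi_2)+4MC\delta$.

The choice $\xi_2=0$ shows that $V$ is finite. By symmetry, $V$ is Lipschitz on $\mathbb R_{\ge0}\times\mathbb B_R^n$. Its least Lipschitz constant $L_V(R)$ there is nondecreasing in $R$, and

$$
G(|\xi|)\le V(t,\xi)\le L_V(|\xi|)\,|\xi| .
$$

In view of (1), this proves (5).

*Step 2: decay.* Fix $t,\xi,\mu$ such that

$$
\mu=0\qquad\text{or}\qquad|\xi|\ge\theta\big(3\eta(|\mu|)\big), \tag{12}
$$

and let $\xi_h:=x(t+h,t,\xi,\mu)$. Take $h>0$ so small that $e^{-h}\ge1/2$ and, if $\xi\ne0$, that $|\xi_h|\le2|\xi|$. We claim that

$$
V(t+h,\xi_h)\le e^{-h}V(t,\xi). \tag{13}
$$

Given $s\ge0$ and $u\in\mathcal U_b$, put $z:=x(t+h+s,t+h,\xi_h,u)$ and $p:=P(z,u)$. We must show that $e^sG(p)\le e^{-h}V(t,\xi)$.

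(i) Suppose that $|z|\ge3\eta(|\mu|)$. Let $\tilde u$ equal $\mu$ before time $t+h$ and $u$ from then on. This input steers $(t,\xi)$ to $z$ in time $h+s$, and $\|\tilde u\|_\infty\le\max\{|\mu|,\|u\|_\infty\}$. Since $2|z|-3\eta(|\mu|)\ge|z|\ge p$,

$$
P(z,\tilde u)\ge\min\big\{p,\ 2|z|-3\eta(|\mu|)\big\}=p .
$$

Hence $V(t,\xi)\ge e^{h+s}G(p)$ by (10).

(ii) Suppose that $|z|<3\eta(|\mu|)=:a$. Then $\mu\ne0$, so $|\xi|\ge\theta(a)>0$ by (12). Also $p\le|z|<a$, and $p\le2\beta(2|\xi|,s)$ by (11). Lemma 1(b) gives

$$
e^sG(p)\le G(|\xi|)/2\le e^{-h}V(t,\xi).
$$

This proves (13). Now let $t\notin\mathcal T$. The bounds on $f$, together with (8), give

$$
\xi_h=\xi+\int_t^{t+h}f(\tau,\xi,\mu)\,d\tau+O(h^2)=\xi+hf(t,\xi,\mu)+o(h).
$$

Therefore (13) implies that

$$
D_f^+V(t,\xi,\mu)\le-V(t,\xi)\qquad\text{whenever }t\notin\mathcal T\text{ and (12) holds}. \tag{14}
$$

*Step 3: dissipation.* Let $t\notin\mathcal T$ and $|\xi|<R:=\theta(3\eta(|\mu|))$. For small $h$, both $\xi+hf(t,\xi,\mu)$ and $\xi+hf(t,\xi,0)$ lie in $\mathbb B_R^n$. By Step 1 and by (14) for the zero input value,

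$$
\begin{aligned}
D_f^+V(t,\xi,\mu)&\le D_f^+V(t,\xi,0)+L_V(R)\,|f(t,\xi,\mu)-f(t,\xi,0)|\\
&\le-V(t,\xi)+L_V(R)\,L_f(R+|\mu|)\,|\mu| .
\end{aligned}
$$

The coefficient of $|\mu|$ is a nondecreasing function of $|\mu|$. By (1), the last term is at most $\chi(|\mu|)$ for some $\chi\in\mathcal K_\infty$. Since (14) covers the case $|\xi|\ge R$, this proves (9). Then (6) holds with $\alpha=G$, and Theorem 1 gives IPSS. ∎

The converse theorem for robust asymptotic stability, which is the main intermediate result of [7], was not needed above. It follows from the same argument with zero gain. Let $\mathcal D$ be the set of inputs with values in $\mathbb B_1^m$.

**Theorem 3.** *Let $g:\mathbb R_{\ge0}\times\mathbb R^n\times\mathbb B_1^m\to\mathbb R^n$ satisfy the following.*

- *It is continuous in its last two arguments, and its restriction to times outside a null set $\mathcal T$ is jointly continuous.*
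- *On each set $\mathbb R_{\ge0}\times\mathbb B_R^n\times\mathbb B_1^m$ it is bounded, and Lipschitz in the state uniformly in the other arguments.*
- *For some $\beta\in\mathcal{KL}$, all solutions of $\dot x=g(t,x,d)$ with $d\in\mathcal D$ satisfy $|x(t)|\le\beta(|x(t_0)|,t-t_0)$ for all $t\ge t_0$.*

*Then there is a function $V$ that satisfies (5), is Lipschitz on each $\mathbb R_{\ge0}\times\mathbb B_R^n$, and obeys $D_g^+V(t,\xi,\nu)\le-V(t,\xi)$ for all $t\notin\mathcal T$, $\xi\in\mathbb R^n$ and $\nu\in\mathbb B_1^m$.*

### 4.2 Proof of Lemma 1

For $r\ge0$ and $p>0$, define

$$
N(r):=\sup\Big(\{1\}\cup\big\{e^{s+s^2}:\ s\ge0,\ 2r\beta(r,s)\ge1\big\}\Big),
$$

$$
\omega(p):=\frac{N(4p)}{N(1/p)},\qquad G(p):=\int_0^p\omega(\tau)\,d\tau .
$$

Because $\beta\in\mathcal{KL}$, the function $N$ is finite and nondecreasing. Thus $\omega$ is positive and nondecreasing, and $G\in\mathcal K_\infty$.

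Both items are trivial for $p\le0$, so let $p>0$. If $p\le2\beta(R,s)$, then $r:=\max\{R,1/p\}$ satisfies $2r\beta(r,s)\ge1$. Hence $e^{s+s^2}\le N(r)\le N(R)N(1/p)$, that is,

$$
\omega(p)\le e^{-s-s^2}N(R)\,N(4p)\qquad\text{whenever }0<p\le2\beta(R,s). \tag{15}
$$

For (a), monotonicity of $\omega$ gives $G(p)-G(p')\le\omega(p)|p-p'|$. Since $\lambda s-s^2\le\lambda^2/4$, inequality (15) proves (a) with $C=e^{\lambda^2/4}N(R)\,N(8\beta(R,0))$.

For (b), put $\theta(a):=2+4N(1)\,a\,N(4a)$. Using (15) with $R=2r$, and then $r\ge\theta(a)\ge2$, we get

$$
e^sG(p)\le p\,e^s\omega(p)\le a\,N(4a)\,N(2r)\le\frac{r\,N(2r)}{4N(1)}\le\frac r4\,\omega(r/2)\le\frac{G(r)}2 .\qquad∎
$$

### 4.3 Proof of Theorem 3

Define $V$ by (10) with $g$, $\mathcal D$ and $0$ in place of $f$, $\mathcal U_b$ and $\eta$. Then $P(z,u)=|z|$ and (11) holds.

Step 1 used $\eta\in\mathcal K_\infty$ only to bound the input, which is now bounded by $1$. The constants $M$ and $L$ exist by hypothesis. Hence $V$ has the stated Lipschitz property and satisfies (5).

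In Step 2, take any $\mu=\nu\in\mathbb B_1^m$. The input $\tilde u$ belongs to $\mathcal D$ and case (i) always occurs, so (13) holds without condition (12). The continuity hypothesis gives (8) for $g$ at every $t\notin\mathcal T$. The inequality in (14) therefore holds for all such $t$ and all $\xi,\nu$. ∎

## 5 Conclusion

The two main theorems of [7] were proved directly from the definitions. For Carathéodory systems, a dissipation inequality gives IPSS with its own supply function as the measure of power. When the dynamics is also Lipschitz in state and input on bounded sets, uniformly in time, the single supremum (10) turns an ISS bound into a dissipation-form ISS-Lyapunov function. The question raised in [7], whether IPSS implies the existence of such a function without the uniform Lipschitz condition, is not addressed here.
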